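# Simulated Propensities: Minimax Limits of Counterfactual Fairness Certificates for Black-Box Slate Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

COPF (Li and Zou, 2026) certifies counterfactual fairness from a log whose propensities are estimated with $M$ simulated slates per round. It treats the simulation error as a nuisance term. We determine how small this term can be made by an auditor who sees the simulations, but has no formula for the policy and is not told which rounds were exploratory.

Let $\epsilon\le 1/2$ be the exploration rate, $\eta$ the resulting propensity floor, and $\varepsilon_\mu$ the error of the outcome model. For $T$ rounds and failure probability $\delta\le1/10$, suppose $n=\eta T\varepsilon_\mu^2/\log(1/\delta)\ge3$. For the benefit-parity gap under banditized feedback, we (i) prove an explicit minimax lower bound, valid already for i.i.d. Plackett–Luce slates, (ii) give a certificate that attains it within a factor $O((1+M\eta)^{1/4})$, and (iii) locate a sharp threshold for the simulation budget. The known-propensity rate is attained when $M/\log n$ tends to a limit above the threshold, and is missed by a power of $n$ below it. As $\eta\to0$, the threshold is asymptotic to $(1-\epsilon)/(16\eta)$.

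With COPF's deployment parameters and an uninformative outcome model, a gap of $0.01$ can remain indistinguishable from exact parity after $10^{13}$ rounds.

## 1. Introduction

A counterfactual audit of link recommendation compares, across groups, the benefit of being shown. Doubly robust (DR) estimation recovers this benefit by dividing residuals by exposure propensities (Dudík et al., 2011). For slate policies these propensities are often simulated. COPF computes the contribution of uniform exploration exactly and estimates the rest from 128 draws of the score-based policy.

The difficulty is that simulation error does not average out over rounds. In COPF's transfer bound (Li and Zou, 2026, Lemma 4.2 and Theorem 4.5), it appears through a product $\varepsilon_e\varepsilon_\mu$ of propensity and outcome errors. The authors probe it experimentally in their Appendix I, and they list propensity logging for complex slate policies as future work. The term could be an artifact of the plug-in weight $1/\hat e$, or it could reflect information that is missing from the log.

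Both effects occur, and we separate them. In the black-box logging model of Sec. 3, the smallest radius to which the gap can be certified is

$$
\varepsilon_\mu\big(n^{-1/2}+\exp(-\alpha L)\big),\qquad
\alpha=2\operatorname{arsinh}\sqrt{\tfrac{\eta}{1-\epsilon}},\qquad
L=\min\Big\{j\ge0:\ n\tbinom{2M}{M+j}\le\tbinom{2M}{M}\Big\},
$$

up to a factor $O((1+M\eta)^{1/4})$. COPF's deployment phase has $M\eta\approx0.13$, so there the characterization holds up to universal constants. The proof combines (i) a hard stream in which the outcome-model error oscillates as a function of the unknown propensity, (ii) Chebyshev weights in place of $1/\hat e$, and (iii) a spectral decomposition of the binomial channel that controls both sides at the same degree $L$.

## 2. Related Work

**Simulated propensities.** Fattorini (2006) replaces inclusion probabilities by add-one Monte Carlo estimates, and Aronow and Samii (2017) use this device under interference. At propensity $e$, its relative bias is $(1-e)^{M+1}$. Geometric resampling truncated at $M$ draws has relative bias $(1-e)^M$ (Neu and Bartók, 2016). These works analyze particular weights, and we know of no earlier minimax bound in terms of $M$. Xie et al. (2026) compute slate propensities exactly when the policy exposes its next-item probabilities.

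**Limits of doubly robust estimation.** The product of nuisance errors is unimprovable when only the sizes of the errors are known (Balakrishnan et al., 2023; Jin and Syrgkanis, 2024). Simulation error has a known conditional law, so those bounds do not apply here. Lee and Weidner (2021) bound treatment effects with polynomial weights, computed from a few units that share a covariate value. Our estimator has the same form, with simulations in place of those units. Zeng et al. (2024) prove moment-matching lower bounds for causal inference with many discrete covariates.

**Polynomial methods for mixtures.** The closest work in technique is Wu and Yang (2019), who use Chebyshev approximation of $1/x$ for support-size estimation. We borrow that idea. Their upper and lower sample-complexity constants differ by a factor of about six, and a sharp threshold requires avoiding any such loss. Polyanskiy and Wu (2019) express minimax risks of linear functionals through a $\chi^2$ modulus, which must then be evaluated for each model.

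The beta–binomial spectrum is classical (Diaconis et al., 2008). It was recently used for density estimation by Lee and Kennedy (2026), and for the binomial channel by Baniasadi et al. (2026). Our confidence bound uses the influence function of Catoni (2012).

## 3. Problem Setup

In round $t=1,\dots,T$, a slate $D_t$ of size $K$ is chosen from a set $C_t$ of $N>K\ge1$ candidates. With probability $\epsilon\in(0,1/2]$ the slate is uniform. Otherwise it is drawn from a *score component* $\pi_t^{\rm sc}$, an arbitrary distribution on slates. Let $q_t(v)$ be the inclusion probability of $v$ under $\pi_t^{\rm sc}$. The propensity of $v$ is $e(q_t(v))$, where

$$
e(q)=\eta+\gamma q,\qquad \eta=\epsilon K/N,\qquad \gamma=1-\epsilon .
$$

Write $D_t(v)=\mathbf 1\{v\in D_t\}$. Outcomes $Y_t(v)$ are binary. Feedback is banditized, meaning $Y^{(0)}\equiv0$, so the effect of exposure is the mean of $Y^{(1)}$.

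### 3.1. Black-box logging protocol

Let $\mathcal F_t^-$ contain all earlier rounds and everything fixed in round $t$ before sampling. This includes $C_t$, the group labels, $\pi_t^{\rm sc}$, and an outcome model $\hat\mu_t(v)\in[0,1]$. Put $\mu_t(v)=\mathbb E[Y_t^{(1)}(v)\mid\mathcal F_t^-]$.

**Assumption 3.1 (Admissible streams).**

1. *Simulation.* Given $\mathcal F_t^-$, $M\ge1$ slates are drawn i.i.d. from $\pi_t^{\rm sc}$, independently of $(D_t,Y_t)$. Let $X_t(v)$ count those that contain $v$.
2. *Ignorability.* $\mathbb E[Y_t(v)\mid\mathcal F_t^-,D_t(v)=1]=\mu_t(v)$.
3. *Outcome model.* $|\hat\mu_t(v)-\mu_t(v)|\le\varepsilon_\mu$ for a known $\varepsilon_\mu\le1/2$.
4. *Groups.* $C_t$ is split into nonempty groups $C_{t,0}$ and $C_{t,1}$.

The *log* contains the candidate sets, group labels, outcome models, all simulated slates, the exposed slates, and their outcomes. It contains neither a description of $\pi_t^{\rm sc}$ nor the branch of the mixture that produced $D_t$. The parameters $\epsilon,K,N,M$ are known.

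**Definition 3.2 (Certifiable radius).** Let

$$
\tau_s=\frac1T\sum_{t=1}^T\frac1{|C_{t,s}|}\sum_{v\in C_{t,s}}\mu_t(v),\qquad g^{\rm TE}=|\tau_1-\tau_0| .
$$

This is COPF's within-window benefit-parity gap, with rounds weighted equally. For $\delta\in(0,1/10]$, let $\mathcal R$ be the infimum of the radii $R$ for which some possibly randomized function $\hat g$ of the log satisfies $\Pr(|\hat g-g^{\rm TE}|>R)\le\delta$ on every admissible stream.

**Goal.** We determine $\mathcal R$ in terms of

$$
n=\frac{\eta T\varepsilon_\mu^2}{\log(1/\delta)},\qquad
\alpha=2\operatorname{arsinh}\sqrt{\eta/\gamma},\qquad
\lambda_j=\frac{\binom{2M}{M+j}}{\binom{2M}{M}},\qquad
L=\min\{j\ge0:n\lambda_j\le1\}.
$$

We assume $n\ge3$. Since $\lambda_0=1$ and $\lambda_{M+1}=0$, we have $1\le L\le M+1$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only.

## 4. Methodology

We first replace the plug-in weight by a polynomial weight and derive a certificate. We then show that no use of the log does substantially better. Proofs are in the appendix.

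### 4.1. Chebyshev weights and certificates

Write $q=(1-\cos\phi)/2$, and let $S_j(q)=\cos j\phi$ be the shifted Chebyshev polynomial. Define

$$
G_j=\frac{S_j}{\cosh j\alpha},\qquad P_j=\frac{1-G_j}{e}.
$$

The root $q=-\eta/\gamma$ of $e$ satisfies $1-2q=\cosh\alpha$, so $G_j=1$ there. Hence $P_j$ is a polynomial of degree $j-1$ for $j\ge1$, and $P_0=0$.

A polynomial $Q=\sum_ia_iq^i$ of degree at most $M$ has a unique unbiased estimator from $X\sim\mathrm{Bin}(M,q)$, namely $\widehat Q(X)=\sum_ia_i\binom Xi/\binom Mi$. We use $\widehat P_j(X)$ in place of $1/\hat e$. Its variance proxy is the computable number

$$
V_j=\max_{q\in[0,1]}e(q)\,\mathbb E_q\big[\widehat P_j(X)^2\big].
$$

Fix deterministic round weights $w_t\ge0$ that sum to one, and put $T_{\rm eff}=1/\sum_tw_t^2$. Let $\mathcal H$ be a finite auditor family. Each $h\in\mathcal H$ assigns logged, $\mathcal F_t^-$-measurable numbers $h_t(v)$ with $\sum_v|h_t(v)|\le w_t$. Its target is $\Theta_h=\sum_{t,v}h_t(v)\mu_t(v)$, which we estimate by

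$$
\widehat\Theta_h=\sum_{t,v}h_t(v)\hat\mu_t(v)+\frac1\xi\sum_t\psi(\xi U_t),\qquad
U_t=\sum_vh_t(v)D_t(v)\widehat P_j(X_t(v))\big(Y_t(v)-\hat\mu_t(v)\big).
$$

Here $\psi(x)=\operatorname{sign}(x)\log(1+|x|+x^2/2)$, $\ell=\log(2|\mathcal H|/\delta)$, and $\xi=\sqrt{2\ell T_{\rm eff}/V_j}$.

**Theorem 4.1 (Certificate).** Under Assumption 3.1, fix $1\le j\le M+1$. With probability at least $1-\delta$,

$$
\max_{h\in\mathcal H}|\widehat\Theta_h-\Theta_h|\le\frac{\varepsilon_\mu}{\cosh j\alpha}+\sqrt{\frac{2V_j\ell}{T_{\rm eff}}}.
$$

Moreover,

$$
V_j\lesssim\frac1\eta\Big(1+\sqrt{M\eta}\;\frac{\exp(-2\alpha j)}{\lambda_{j-1}}\Big).\tag{1}
$$

Subtracting known predictions from $\Theta_h$ and $\widehat\Theta_h$ gives a bound on residual moments, as in COPF's Residual-OI audit. If organic outcomes are present and satisfy the same assumptions, the theorem applies to the no-exposure arm after replacing $(\eta,q,X,D)$ by $(\epsilon-\eta,1-q,M-X,1-D)$.

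### 4.2. Theory: from hard streams to the minimax radius

**Theorem 4.2 (Lower bound).** In the model of Sec. 3,

$$
\mathcal R\gtrsim\varepsilon_\mu\big(n^{-1/2}+\exp(-\alpha L)\big).
$$

The bound holds even if the rounds are i.i.d., there is no interference, and every score component is a Plackett–Luce top-$K$ distribution.

The hard streams satisfy COPF's overlap, ignorability and dependence conditions. One of their groups has a single candidate per round, so the groups are balanced when $N=2$.

**Corollary 4.3 (Minimax radius).** In the model of Sec. 3,

$$
n^{-1/2}+\exp(-\alpha L)\ \lesssim\ \frac{\mathcal R}{\varepsilon_\mu}\ \lesssim\ n^{-1/2}+(1+M\eta)^{1/4}\exp(-\alpha L).
$$

The two sides agree up to constants if $M\eta\le1$ or $M\eta\ge\log n$. They always agree up to $O((\log n)^{1/4})$.

The first term, $\varepsilon_\mu n^{-1/2}=\sqrt{\log(1/\delta)/(\eta T)}$, is the usual rate with known propensities. The second is the price of simulating them.

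**Remark 4.4 (Scope).** Theorem 4.2 covers every way of clipping, smoothing, debiasing or pooling the simulations. It also covers adaptive simulation capped at $M$ draws per round. It does not cover an auditor who recomputes Plackett–Luce marginals from the scores, resamples without a cap, or records the exploration branch. In the last case, the weight $1/\eta$ on exploratory rounds is unbiased and has variance proxy $1/\eta$. Thus one more logged bit per round removes the second term, while no fixed $M$ does. COPF's estimator takes none of these three routes.

## 5. Results

**Fixed and growing budgets.** Corollary 4.3 gives an error floor, a slow approach to that floor, and a threshold. To state them, let $I(u)=(1+u)\log(1+u)+(1-u)\log(1-u)$ on $[0,1]$. For $b>0$, let $u(b)=I^{-1}(\min\{1/b,\log4\})$.

**Corollary 5.1 (Three regimes).** In the model of Sec. 3:

1. If all other parameters are fixed and $T$ is large enough, then $\mathcal R\asymp\varepsilon_\mu\exp(-\alpha(M+1))$.
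2. If $M\eta\le1$ and $\log n\le M^{2/3}$, then $\mathcal R\asymp\varepsilon_\mu\exp\big(-\alpha\sqrt{M\log n}\big)$.
3. Fix $\epsilon,K,N$, and let $n\to\infty$ with $M/\log n\to b\in(0,\infty)$. There is a unique $b_*$ with $2\alpha b_*u(b_*)=1$. If $b>b_*$, then eventually $\mathcal R\asymp\varepsilon_\mu n^{-1/2}$. If $b<b_*$, then $\mathcal R=\varepsilon_\mu n^{-\alpha bu(b)+o(1)}$ and $\alpha bu(b)<1/2$. As $\eta\to0$, $b_*\sim\gamma/(16\eta)$.

**Comparison with existing weights.** The plug-in weight is far from this threshold.

**Lemma 5.2 (Plug-in bias).** Let $\hat e=\eta+\gamma X/M$. At $q=\eta$,

$$
\mathbb E_q[e(q)/\hat e]-1\ge\frac1{16(1+2M\eta)} .
$$

The bias of the DR pseudo-outcome is this quantity times $\mu-\hat\mu$. The table gives the budget needed for the known-propensity rate, to leading order as $n\to\infty$ and then $\eta\to0$. The first two rows count bias alone.

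| Weight | Simulations per round |
|---|---|
| Plug-in $1/\hat e$, without further clipping | at least of order $\sqrt n/\eta$ |
| Add-one, or truncated geometric resampling | at least $(\log n)/(2\eta)$ |
| Chebyshev weight $\widehat P_L$ | $\gamma(\log n)/(16\eta)$ suffice |
| Any auditor in the model of Sec. 3 | $\gamma(\log n)/(16\eta)$ are necessary |

**COPF's deployment parameters.** The obstruction is already large at the default settings.

**Example 5.3.** Take $K=10$, $N=201$, $\epsilon=0.02$, $M=128$ and $\varepsilon_\mu=1/2$. There are two admissible i.i.d. Plackett–Luce streams, one with gap zero and one with population gap above $0.01$, with the following properties. From a log of $10^{13}$ rounds, the two error probabilities of any test between them sum to at least $0.85$. With exact propensities, $10^8$ rounds make each error probability less than $0.1$.

The value $0.01$ is one of the parity tolerances in Li and Zou's Appendix J. The example is a worst-case construction and makes no claim about their benchmark streams.

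## 6. Conclusion and Future Work

Under black-box logging, polynomial weights reduce the simulation budget for the known-propensity rate from a power of $n$ to a logarithm. The lower bound shows that the leading constant of this logarithm cannot be improved.

Our bounds leave a factor of at most $O((M\eta)^{1/4})$ when $1<M\eta<\log n$. The best degree also depends on $\varepsilon_\mu$, and we have not studied adaptation to it.

# Appendix

**Appendix roadmap.** Appendix A collects notation and elementary estimates. Appendix B studies the binomial channel. Appendices C and D prove the statements of Secs. 4 and 5.

## A. Core Notation

Let $\nu$ be the law of $q=(1-\cos\phi)/2$ for $\phi$ uniform on $[0,\pi]$. This is $\mathrm{Beta}(\frac12,\frac12)$. Put

$$
r=\exp(-\alpha),\qquad z=\exp(\mathrm i\phi),\qquad B_{M,k}(q)=\tbinom Mkq^k(1-q)^{M-k},\qquad \bar e=\tfrac\gamma2\sinh\alpha=\sqrt{\eta(\eta+\gamma)}.
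$$

Since $\eta\le\frac12\le\gamma$ and $\eta+\gamma\le1$,

$$
\sqrt{2\eta}\le\alpha\le\sqrt{8\eta}\le2,\qquad \sqrt{\eta/2}\le\bar e\le\sqrt\eta .
$$

We have $e=\frac\gamma2(\cosh\alpha-\cos\phi)$. So the inverse propensity is a multiple of the Poisson kernel:

$$
\Pi:=\frac{\bar e}{e}=\frac{1-r^2}{|1-rz|^2}=1+2\sum_{j\ge1}r^jS_j,\qquad
\int\Pi S_j\,d\nu=r^j,\qquad \int\Pi^2d\nu=\coth\alpha.\tag{2}
$$

For $1\le j\le M+1$, the ratio $\lambda_j/\lambda_{j-1}=(M+1-j)/(M+j)$ decreases in $j$. Hence $\lambda_{j+m}\le\lambda_j\lambda_m$ for all $j,m\ge0$. For $j\le M$,

$$
\log(1/\lambda_j)=2\sum_{i=1}^j\operatorname{artanh}\frac{2i-1}{2M+1}.
$$

The function $\operatorname{artanh}(y)/y$ increases and lies between $1$ and $1/(1-y^2)$. Also $\sum_{i\le j}(2i-1)=j^2$. With $\bar M=M+\frac12$, it follows that for $1\le j\le M$,

$$
\frac{\log(1/\lambda_j)}{j^2}\ \text{is nondecreasing in }j,\qquad
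\frac{j^2}{\bar M}\le\log(1/\lambda_j)\le\frac{j^2\bar M}{\bar M^2-j^2}.\tag{3}
$$

## B. The Binomial Channel

For a prior on $q$ and $X\mid q\sim\mathrm{Bin}(M,q)$, write $\mathsf Af=\mathbb E[f(q)\mid X]$. Its adjoint is $\mathsf A^*u=\mathbb E[u(X)\mid q]$. The prior is $\nu$ unless stated otherwise, and $\mathbb E_\nu$ denotes the resulting joint expectation. The first lemma is classical (Diaconis et al., 2008), and we include its proof.

**Lemma B.1 (Spectrum).** Under $\nu$, we have $\mathsf A^*\mathsf AS_j=\lambda_jS_j$. Under either $\nu$ or $\nu'=2q\,\nu$, every polynomial $Q$ of degree at most $d\le M$ satisfies $\mathbb E\,\widehat Q(X)^2\le2\lambda_d^{-1}\mathbb E\,Q(q)^2$.

*Proof.* The two priors are $\mathrm{Beta}(p,\frac12)$ with $p=\frac12$ and $p=\frac32$. We have

$$
\mathsf Aq^j=\prod_{i=0}^{j-1}\frac{X+p+i}{M+p+\frac12+i},\qquad
\mathsf A^*\prod_{i=0}^{j-1}(X-i)=q^j\prod_{i=0}^{j-1}(M-i).
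$$

Thus the self-adjoint operator $\mathsf A^*\mathsf A$ preserves the polynomials of degree at most $j$, for every $j$. The orthonormal polynomials $f_j$ of the prior are therefore eigenfunctions, with eigenvalues $\sigma_j=\prod_{i<j}(M-i)/(M+p+\frac12+i)$.

For $p=\frac12$, $\sigma_j=\lambda_j$ and $f_j$ is proportional to $S_j$. For $p=\frac32$ and $j\le M$, $\sigma_j=\lambda_j(M+1)/(M+j+1)\ge\lambda_j/2$.

If $Q=\sum_{j\le d}a_jf_j$, uniqueness gives $\widehat Q=\sum_ja_j\sigma_j^{-1}\mathsf Af_j$. Its second moment is $\sum_ja_j^2/\sigma_j\le2\lambda_d^{-1}\sum_ja_j^2$. ∎

The upper bound needs control at every $q$. Define the norm $\|Q\|_*=\max_q\big(e(q)\mathbb E_q\widehat Q^2\big)^{1/2}$, so that $V_j=\|P_j\|_*^2$.

**Lemma B.2 (Worst-case second moment).** If $\deg Q\le d\le M$, then

$$
\|Q\|_*^2\lesssim\min\{\sqrt M,d+1\}\,\lambda_d^{-1}\int eQ^2\,d\nu .
$$

*Proof.* Stirling's formula gives

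$$
\int B_{M,k}\,d\nu=4^{-M}\tbinom{2k}k\tbinom{2M-2k}{M-k}\asymp\frac1{\sqrt{(k+1)(M-k+1)}},\qquad
\max_qB_{M,k}(q)\asymp\frac{\sqrt M}{\sqrt{(k+1)(M-k+1)}}.
$$

Hence $B_{M,k}(q)\lesssim\sqrt M\int B_{M,k}\,d\nu$. The same comparison holds for $qB_{M,k}=\frac{k+1}{M+1}B_{M+1,k+1}$, and therefore for $eB_{M,k}$. Multiply by $\widehat Q(k)^2$ and sum over $k$. Since $e\,\nu=\eta\nu+\frac\gamma2\nu'$, Lemma B.1 gives the claim with the factor $\sqrt M$.

This suffices when $M\le M':=2(d+1)^2$. Otherwise, apply it to the unbiased estimator based on the first $M'$ trials. The relevant eigenvalue is then

$$
\prod_{i=1}^d\Big(1-\frac{2i-1}{M'+i}\Big)\ge1-\frac{d^2}{M'}\ge\frac12 .
$$

The conditional expectation of that estimator given $X$ is $\widehat Q(X)$, and conditioning does not increase the second moment. This gives the factor $d+1$. ∎

The lower bound needs an identity for the second moment weighted by $X$.

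**Lemma B.3 (Weighted identity).** Let $f=\sum_{j\ge1}c_jS_j$ with $\sum_j|c_j|<\infty$, and put $c_0=0$. Then

$$
\mathbb E_\nu(\mathsf Af)^2=\frac12\sum_{j=1}^M\lambda_jc_j^2,\qquad
\mathbb E_\nu\big[X(\mathsf Af)^2\big]=\frac18\sum_{j=1}^M(M+j)\lambda_j(c_j-c_{j-1})^2 .
$$

*Proof.* By Lemma B.1, the functions $\mathsf AS_j$ are orthogonal, with squared norm $\lambda_j/2$ for $j\ge1$. They vanish for $j>M$. This gives the first identity and reduces the second to finite sums.

We have $\frac12\sin\phi\,\partial_\phi B_{M,k}=(k-Mq)B_{M,k}$. Integrating by parts on $[0,\pi]$ gives, for $j\ge1$,

$$
X\,\mathsf AS_j=\mathsf A\Big[MqS_j-\tfrac12\partial_\phi(\sin\phi\,S_j)\Big]
=\mathsf A\Big[\tfrac M2S_j-\tfrac{M+j+1}4S_{j+1}-\tfrac{M-j+1}4S_{j-1}\Big].
$$

Multiply by $c_j$, sum over $j$, and take the inner product with $\mathsf Af$:

$$
\mathbb E_\nu\big[X(\mathsf Af)^2\big]=\frac18\sum_{j=1}^M\lambda_jc_j\Big[(M+j)(c_j-c_{j-1})-(M-j)(c_{j+1}-c_j)\Big].
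$$

Now use $(M-j)\lambda_j=(M+j+1)\lambda_{j+1}$ and shift the index in the second term. ∎

## C. Proofs supporting Sec. 4

### Proof of Theorem 4.1

*Deviation.* By Assumption 3.1 and the identity $eP_j=1-G_j$,

$$
\mathbb E[U_t\mid\mathcal F_t^-]=\sum_vh_t(v)\big(1-G_j(q_t(v))\big)\big(\mu_t(v)-\hat\mu_t(v)\big).
$$

So $\sum_{t,v}h_t(v)\hat\mu_t(v)+\sum_t\mathbb E[U_t\mid\mathcal F_t^-]$ is within $\varepsilon_\mu/\cosh j\alpha$ of $\Theta_h$. Cauchy–Schwarz over $v$ gives $\mathbb E[U_t^2\mid\mathcal F_t^-]\le w_t^2V_j$.

Since $\exp(\pm\psi(x))\le1\pm x+x^2/2$, for either sign the products of

$$
\exp\Big(\pm\big\{\psi(\xi U_t)-\xi\,\mathbb E[U_t\mid\mathcal F_t^-]\big\}-\xi^2w_t^2V_j/2\Big)
$$

form a supermartingale. Markov's inequality and a union bound over signs and auditors bound the remaining error by $\xi V_j/(2T_{\rm eff})+\ell/\xi=\sqrt{2V_j\ell/T_{\rm eff}}$.

*Variance.* We telescope $P_j$ over blocks of length $J=\lceil1/\alpha\rceil$. Put $j_i=\min\{iJ,j\}$. For each $i\ge0$ with $iJ<j$, let

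$$
Q_i=P_{j_{i+1}}-P_{j_i}=\frac{G_{j_i}-G_{j_{i+1}}}{e},\qquad d_i=j_{i+1}-1 .
$$

Then $P_j=\sum_iQ_i$ and $\deg Q_i\le d_i$. Since $|G_m|\le2r^m$ on $[0,1]$ and $\int d\nu/e=1/\bar e$,

$$
\int eQ_i^2\,d\nu\le16r^{2j_i}/\bar e .
$$

Also $0\le d_i-j_i\le1/\alpha$ and $\sqrt\eta\,(d_i+1)\lesssim i+1$. With $F(d)=r^d\lambda_d^{-1/2}$, Lemma B.2 therefore gives

$$
\sqrt\eta\,\|Q_i\|_*\lesssim\min\{(M\eta)^{1/4},\sqrt{i+1}\}\,F(d_i).\tag{4}
$$

Let $k=j-1$. We claim that

$$
F(d)\le r^{d/3}+F(k)\,r^{(k-d)/3}\qquad(0\le d\le k).\tag{5}
$$

This is clear for $k=0$. Otherwise put $\kappa=\log(1/\lambda_k)/(2k^2)$. By (3), $\log F(d)\le-\alpha d+\kappa d^2$, with equality at $d=k$. If $\kappa d\le2\alpha/3$, then $F(d)\le r^{d/3}$. If not, then

$$
\log F(k)-\log F(d)\ge(k-d)\big(\kappa(k+d)-\alpha\big)\ge\alpha(k-d)/3 .
$$

This proves (5).

We have $\alpha d_i\ge i$. Consecutive values of $d_i$ differ by $J\ge1/\alpha$, except possibly for the last pair. Summing (4) with the help of (5) gives

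$$
\sqrt{\eta V_j}\lesssim\sum_i\sqrt{i+1}\,\exp(-i/3)+(M\eta)^{1/4}F(k)\sum_ir^{(k-d_i)/3}\lesssim1+(M\eta)^{1/4}F(k).
$$

Since $\alpha\le2$, we have $F(k)\lesssim r^j\lambda_{j-1}^{-1/2}$, and (1) follows. ∎

### Proof of Theorem 4.2

*The streams.* Fix a law $\rho$ on $(0,1)$, a function $s$ with $|s|\le1$, and $\theta\in[0,\varepsilon_\mu]$. In every round, group 1 is a single candidate $v_0$, group 0 contains the other candidates, and $\hat\mu_t\equiv\frac12$. Draw $q_t\sim\rho$ independently across rounds.

Give Plackett–Luce weight $1$ to each member of group 0, and weight $\omega$ to $v_0$. The inclusion probability of $v_0$ is $1-\prod_{i=1}^K\frac{N-i}{N-i+\omega}$, which increases continuously from $0$ to $1$ in $\omega$. Choose $\omega$ to make it equal to $q_t$.

Given $q_t$, the exposure outcomes are independent Bernoulli variables, independent of all slates. Their means are $\frac12$ in group 0 and $\frac12+\theta s(q_t)$ at $v_0$. This stream is admissible, and

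$$
g^{\rm TE}=\theta\,\Big|\frac1T\sum_ts(q_t)\Big| .
$$

*Reduction to one count.* Given whether it contains $v_0$, each simulated or exposed slate is uniform among slates of that type. This holds for every $q_t$ and for both branches of the policy. So the log can be generated from the triples $(X_t,D_t,D_tY_t)$ of $v_0$, by a randomization that does not depend on $\theta$.

Let $\mathbb P_\theta$ be the law of the log, and put

$$
p_k=\int eB_{M,k}\,d\rho,\qquad \Delta_k=\int esB_{M,k}\,d\rho .
$$

The two atoms with $X=k$ and $D=1$ have probabilities $p_k/2\pm\theta\Delta_k$. The atoms with $D=0$ do not depend on $\theta$. Bounding the one-round relative entropy by $\chi^2$ gives

$$
\mathrm{KL}(\mathbb P_\theta\|\mathbb P_0)\le4T\theta^2\sum_k\Delta_k^2/p_k.\tag{6}
$$

*Testing.* Suppose that this divergence is at most $\frac15\log(1/\delta)$, and that $g^{\rm TE}\ge g_0$ with probability at least $1-\delta$ in the stream with parameter $\theta$. At $\theta=0$ the gap is zero. An estimator with radius below $g_0/2$ would give a test whose two errors sum to at most $3\delta$.

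By the Bretagnolle–Huber inequality (Tsybakov, 2009, Ch. 2), that sum is at least $\frac12\exp(-\mathrm{KL})\ge\frac12\delta^{1/5}$. This exceeds $3\delta$ for $\delta\le1/10$. Hence $\mathcal R\ge g_0/2$.

*First term.* Take $\rho=\tanh\alpha\;\Pi^2\nu$, which is a probability measure by (2). Then

$$
e\,\rho=\bar e\tanh\alpha\;\Pi\,\nu,\qquad\int e\,d\rho=\bar e\tanh\alpha\lesssim\eta .
$$

Choose $s\equiv1$ and $\theta=c\,\varepsilon_\mu n^{-1/2}$. By (6), $\mathrm{KL}\lesssim c^2\log(1/\delta)$. A small universal $c$ gives $\mathcal R\gtrsim\varepsilon_\mu n^{-1/2}$. We may therefore assume from now on that $r^L\ge2n^{-1/2}$.

*Second term.* Keep $\rho$, and define

$$
f=\operatorname{Re}\frac{(1-r^2)z^L}{(1-rz)^2}=\sum_{j\ge L}c_jS_j,\qquad c_{L+m}=(1-r^2)(m+1)r^m\quad(m\ge0),
$$

with $c_j=0$ for $j<L$. Take $s=f/\Pi$. By (2), $|s|\le1$ and

$$
\int s\,d\rho=\tanh\alpha\sum_jc_jr^j=\frac{r^L}{1+r^2}\ge\frac{r^L}2 .
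$$

By Hoeffding's inequality, with probability at least $1-\delta$ the average of $s(q_t)$ falls short of this mean by at most

$$
\sqrt{2\log(1/\delta)/T}=\varepsilon_\mu\sqrt{2\eta/n}\le\tfrac12n^{-1/2}\le r^L/4 .
$$

So we can take $g_0=\theta r^L/4$.

It remains to bound (6). Jensen's inequality gives $\mathsf A\Pi\ge\bar e/\mathsf Ae$, and $\mathsf Ae=\eta+\gamma(X+\frac12)/(M+1)$. Therefore

$$
\sum_k\frac{\Delta_k^2}{p_k}=\bar e\tanh\alpha\;\mathbb E_\nu\frac{(\mathsf Af)^2}{\mathsf A\Pi}
\le\alpha\,\mathbb E_\nu\Big[\Big(\eta+\frac1{M+1}+\frac X{M+1}\Big)(\mathsf Af)^2\Big].\tag{7}
$$

For $m\ge0$, the coefficients satisfy

$$
c_{L+m}\lesssim\alpha(m+1)r^m,\qquad|c_{L+m}-c_{L+m-1}|\lesssim\alpha(1+\alpha m)r^m .
$$

Thus $\sum_jc_j^2\lesssim1/\alpha$ and $\sum_j(c_j-c_{j-1})^2\lesssim\alpha$. Lemma B.3 now bounds the three terms in (7):

$$
\begin{aligned}
\eta\,\mathbb E_\nu(\mathsf Af)^2&\le\eta\lambda_L\sum_jc_j^2\lesssim\alpha\lambda_L,\\
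\frac{\mathbb E_\nu(\mathsf Af)^2}{M+1}&\lesssim\alpha^2\lambda_L\sum_{m\ge0}\frac{(m+1)^2}{M+1}\exp\Big(-\frac{m^2}{M+1}\Big)r^{2m}\lesssim\alpha\lambda_L,\\
\frac{\mathbb E_\nu[X(\mathsf Af)^2]}{M+1}&\le\lambda_L\sum_j(c_j-c_{j-1})^2\lesssim\alpha\lambda_L .
\end{aligned}
$$

The middle line uses $\lambda_{L+m}\le\lambda_L\lambda_m$ and (3). In its sum, the factor multiplying $r^{2m}$ is bounded by a universal constant.

Hence (7) is $\lesssim\eta\lambda_L$. With $\theta=c\,\varepsilon_\mu$, (6) gives

$$
\mathrm{KL}\lesssim c^2n\lambda_L\log(1/\delta)\le c^2\log(1/\delta).
$$

A small universal $c$ yields $\mathcal R\gtrsim\varepsilon_\mu r^L$. ∎

### Proof of Corollary 4.3

The lower bound is Theorem 4.2. For the upper bound, apply Theorem 4.1 to the two group averages, with $w_t=1/T$ and $j=L$, and take the absolute difference of the estimates. Here $\ell\le2\log(1/\delta)$ and $1/\lambda_{L-1}<n$. By (1), each error is

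$$
\lesssim\varepsilon_\mu r^L+\varepsilon_\mu n^{-1/2}\big(1+(M\eta)^{1/4}r^L\sqrt n\big),
$$

as claimed.

To compare the two sides, put $x=\log n\ge1$. From (3),

$$
\sqrt{\frac{\bar Mx}{1+x/\bar M}}\le L\le\sqrt{\bar Mx}+1.\tag{8}
$$

The left inequality also holds when $L=M+1$, because its left side is below $\bar M$.

If $M\eta\ge x$, then (8) gives $\alpha L\ge\sqrt{M\eta x}\ge\frac12x+\frac12\sqrt{M\eta}$. Both sides of the corollary are then $\asymp n^{-1/2}$. Otherwise $(1+M\eta)^{1/4}\lesssim x^{1/4}$, and this factor is bounded when $M\eta\le1$. ∎

## D. Proofs supporting Sec. 5

### Proof of Corollary 5.1

*Part 1.* For large $T$ we have $L=M+1$. Apply Theorem 4.2, and apply Theorem 4.1 with $j=M+1$. The variance term in the latter tends to zero.

*Part 2.* By (8), $|L-\sqrt{Mx}|\lesssim1+x^{3/2}/\sqrt M$. Since $\alpha^2M\le8$ and $x^{3/2}\le M$, we get $\alpha L=\alpha\sqrt{Mx}+O(1)$. Also $\alpha\sqrt{Mx}\le\frac12x+\frac12\alpha^2M\le\frac12x+4$, so the term $n^{-1/2}$ in Corollary 4.3 is absorbed.

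*Part 3.* Stirling's formula gives $\log(1/\lambda_j)=MI(j/M)+O(\log(M+1))$, uniformly in $0\le j\le M$. Hence $L/M\to u(b)$ and $r^L=n^{-\alpha bu(b)+o(1)}$. The factor $(1+M\eta)^{1/4}$ is $n^{o(1)}$.

The function $bu(b)$ equals $b$ for $b\le1/\log4$, and equals $u/I(u)$ at $u=u(b)$ beyond that point. The function $I$ is strictly convex, with $I(u)\sim u^2$ at zero. So $bu(b)$ increases strictly and continuously from $0$ to $\infty$. This gives the unique $b_*$, and Corollary 4.3 gives both rates.

For small $\alpha$, the value $u_*=u(b_*)$ solves $I(u_*)=2\alpha u_*$. Thus $u_*\sim2\alpha$ and $b_*\sim1/(4\alpha^2)\sim\gamma/(16\eta)$. ∎

### Proof of Lemma 5.2

Let $Z=\hat e-e$. At $q=\eta$ we have $e\le2\eta$, $\mathbb EZ=0$, and

$$
v:=\mathbb EZ^2=\frac{\gamma^2\eta(1-\eta)}M\ge\frac\eta{8M},\qquad
\mathbb EZ^3=\frac{v\gamma(1-2\eta)}M\le\frac vM .
$$

By Cauchy–Schwarz,

$$
\mathbb E\frac e{\hat e}-1=\mathbb E\frac{Z^2}{e\hat e}\ge\frac{v^2}{e\,\mathbb E[Z^2\hat e]}\ge\frac v{e(e+1/M)}\ge\frac1{16(1+2M\eta)}.\qquad∎
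$$

### Proof of Example 5.3

Use the streams from the proof of Theorem 4.2, with $\rho=\Pi\nu$, $s=S_{61}$ and $\theta\in\{0,\frac12\}$. Here $\eta=1/1005$, $\alpha<0.0638$ and $\bar e<0.0313$. By (2), the population gap at $\theta=\frac12$ is $\frac12r^{61}>0.0102$.

Since $e\,\rho=\bar e\,\nu$, Lemma B.3 gives $\sum_k\Delta_k^2/p_k=\bar e\lambda_{61}/2$. By (3),

$$
\lambda_{61}\le\exp(-61^2/128.5)<2.7\times10^{-13}.
$$

At $T=10^{13}$, (6) gives $\mathrm{KL}<0.043$. By Pinsker's inequality, the total variation distance is below $0.15$. So the two errors of any test sum to at least $0.85$.

With exact propensities, the variable $D_t(Y_t-\frac12)/e(q_t)$ at $v_0$ has mean $\theta r^{61}$ and variance at most $1/(4\eta)<252$. Average it over $10^8$ rounds and compare the result with $0.0051$. By Chebyshev's inequality, each error probability is at most $252/(10^8\cdot0.0051^2)<0.1$. ∎
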